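\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\RR{{\mathbb R}}
\def\NN{{\mathbb N}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Square-Root Communication Law for Event-Triggered Leader-Follower Consensus of Nonlinear Agents with Lipschitz Parametric Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often identical nonlinear agents with $p$ unknown parameters must communicate in order to converge exponentially to a leader. The agents satisfy a Riccati-type incremental stabilisability condition, share a clock, and exchange exact data without delay on a connected undirected graph. When the parameters are bounded and the Jacobian of the dynamics is Lipschitz in them, uniformly in the state, we give a Communication Triggering Condition (CTC) which achieves global exponential consensus with any prescribed minimum inter-event time and $O(\sqrt t)$ communications up to time $t$. The asymptotic order $\sqrt{pt}$ is optimal in the worst case over all deterministic protocols. Without the Lipschitz condition, order $t$ communications can be necessary, but a semi-global result remains for compact parameter sets and bounded leaders.
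\end{abstract}

\section{Introduction}
Consensus is a basic task for a Multi-Agent System (MAS) \cite{olfati}, and communication is one of its main costs. Event-triggered schemes \cite{tabuada} reduce this cost by sending data only when a Communication Triggering Condition (CTC) is met. Such a scheme should preserve convergence, keep the communication instants apart, and use few messages.

For integrators and known linear dynamics, the first two requirements are well understood. Decaying thresholds are used in \cite{seyboth} and model-based estimators in \cite{garcia}. Asymptotic consensus with a small positive dwell time is proved in \cite{liu}. Integrators following a leader with no model are treated in \cite{gkesoulis}, with a residual error.

For nonlinear agents, model-based schemes are given in \cite{liuzza}, and strictly passive agents are considered in \cite{depersis}. Our starting point is the work of Marchand, Andrieu, Bertrand and Piet-Lahanier \cite{marchand} (see also \cite{marchand2}), in which the agents may be underactuated and depend on an unknown parameter. Their Theorem~1 gives exponential consensus for as long as the solution exists, but the communication instants may accumulate. Their Theorem~2 rules this out for globally Lipschitz dynamics with bounded model mismatch. It then gives only practical consensus, with an inter-event time that depends on the trajectory.

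Learning the model is a natural remedy. It is used in \cite{solowjow} to lower the communication rate of linear Gaussian systems. For a single plant whose state is always available, finitely many parameter updates or mistakes are obtained in \cite{karafyllis,ho}. We know of no earlier sublinear bound on the number of communications for the class of \cite{marchand} with nonlinear parameter dependence, and of no lower bound valid for all protocols.

In this paper, we keep the two assumptions of \cite[Theorem~1]{marchand} and prove three results.
\begin{itemize}
\item Suppose in addition that the $p$ parameters are bounded and that the Jacobian is Lipschitz in them, uniformly in the state. Then global exponential consensus holds for all times, with \emph{any} prescribed minimum inter-event time and asymptotically $O(\sqrt{pt})$ communications per link up to time $t$ (Theorem~\ref{th1}). No identifiability, excitation or global Lipschitz bound on the dynamics is required.
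\item For a compact parameter set and a bounded leader, the Lipschitz condition can be dropped. The result is then semi-global, with $o(t)$ communications for $C^1$ dynamics and $O(\sqrt{pt})$ for $C^2$ dynamics (Theorem~\ref{th2}).
\item In the worst case under the assumptions of Theorem~\ref{th1}, no deterministic protocol improves on the order $\sqrt{pt}$. Under the assumptions of \cite{marchand} alone, order $t$ communications can be necessary (Theorem~\ref{th3}).
\end{itemize}
Our protocol differs from that of \cite{marchand}: it uses a common clock and requests along a spanning tree. Several of its ingredients are known. The CTC is checked periodically as in \cite{heemels}, and states are sent on request as in \cite{hu}. Discarding models that contradict the data is the principle of unfalsified and localisation-based control \cite{safonov,zhivo}. Asking for data when the remaining models disagree is query by committee \cite{seung}, and we count these requests by the halving argument \cite{littlestone}. Our contribution is to apply these ideas to predictors of \emph{relative} states, for which an approximate model gives exact consensus, and to show that the resulting count is optimal.

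Section~\ref{s2} states the problem and Section~\ref{s3} the results. Section~\ref{s4} gives two examples. The proofs are in the Appendix.

\noindent{\bf Notations.} The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For the matrix $P$ of Assumption~\ref{h2}, we write $\langle a,b\rangle=a^\top Pb$, and $\|\cdot\|$ denotes the associated vector norm and its induced matrix norm. Signals are right-continuous, and $t^-$ indicates a left limit.

\section{Problem Statement}\label{s2}
\subsection{System description}
As in \cite{marchand}, a leader and $N-1$ followers evolve according to
\begin{equation}\label{sys}
\dot x_1=f(x_1,\theta),\qquad \dot x_i=f(x_i,\theta)+Bu_i,\quad i=2,\dots,N,
\end{equation}
where $x_i\in\RR^n$, $u_i\in\RR^m$ and $f:\RR^n\times\RR^p\to\RR^n$ is $C^1$. The agents know $f$, $B$ and a set $\Omega\subset\RR^p$ containing the constant parameter $\theta$, but not $\theta$ itself. Each agent measures its own state and can exchange messages with its neighbours in a graph $\mathcal G$.

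Let $|\mathbf x|_{\mathcal D}$ be the Euclidean distance from $\mathbf x=(x_1,\dots,x_N)$ to $\mathcal D=\{x_1=\dots=x_N\}$. The goal is the estimate
\begin{equation}\label{goal}
|\mathbf x(t)|_{\mathcal D}\le c_1e^{-\lambda t}\,|\mathbf x(0)|_{\mathcal D}\qquad\text{for all }t\ge0,
\end{equation}
with $c_1,\lambda>0$ independent of $\theta$ and $\mathbf x(0)$.

\subsection{Limitation of communications}
A number $\tau>0$ is prescribed, and messages are allowed only at times in $\tau\NN$. They are exact and instantaneous. We use a spanning tree of $\mathcal G$ rooted at the leader. Follower $i$ has parent $\pi(i)$ and depth $d_i$, and $D=\max_id_i$. In an \emph{exchange}, follower $i$ sends a request and its parent replies with its current state. We denote by $\nu_i(t)$ the number of exchanges requested by $i$ in $(0,t]$.

\subsection{Structure of the distributed control law}
Let $r_i=x_i-x_{\pi(i)}$. Follower $i$ keeps a finite set $\mathcal C_i\subset\Omega$, called its \emph{committee}. For each $\vartheta\in\mathcal C_i$ it runs the predictor
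\begin{equation}\label{pred}
\dot{\hat r}_i^{\vartheta}=f(x_i,\vartheta)-f(x_i-\hat r_i^{\vartheta},\vartheta)+Bu_i,
\end{equation}
which is reset to $r_i$ at each exchange. At each $t\in\tau\NN$ it selects a member $\sigma\in\mathcal C_i$ and applies, on $[t,t+\tau)$, the feedback
\begin{equation}\label{ctrl}
u_i=-\tfrac{\rho}{2}B^\top P\,\hat r_i^{\sigma}.
\end{equation}
The next section specifies $P$, $\rho$, $\mathcal C_i$, $\sigma$ and the exchange times.

\begin{remark}
The estimators of \cite{marchand} predict absolute states. With a wrong parameter they can drift even when the agents agree. The model error in \eqref{pred} vanishes with the relative state.
\end{remark}

\section{Asymptotic Consensus}\label{s3}
\subsection{Additional assumptions}
The first two assumptions are those of \cite[Theorem~1]{marchand}; for the second, see also \cite{andrieu}.

\subsubsection{Graph connectivity}
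\begin{hyp}\label{h1}
$\mathcal G$ is an undirected connected graph.
\end{hyp}

\subsubsection{Stabilisability of the agents}
\begin{hyp}\label{h2}
For some $P=P^\top>0$ and $\rho,q>0$, and for all $(x,\vartheta)\in\RR^n\times\Omega$,
\begin{equation}\label{ric}
P\frac{\partial f}{\partial x}(x,\vartheta)+\frac{\partial f}{\partial x}(x,\vartheta)^\top P-\rho PBB^\top P\le-qP .
\end{equation}
\end{hyp}
We set $\mu=q/2$, $G=\frac\rho2BB^\top P$ and $g=\max\{\mu,\|G\|\}$.

\subsubsection{Dependence on the parameter}
Two models are compared through
\begin{equation}\label{dist}
\dist(\vartheta,\vartheta')=\sup_{x\in\RR^n}\Big\|\frac{\partial f}{\partial x}(x,\vartheta)-\frac{\partial f}{\partial x}(x,\vartheta')\Big\| .
\end{equation}
\begin{hyp}\label{h3}
$\Omega\subset[0,1]^p$, and there is $\ell>0$ with $\dist(\vartheta,\vartheta')\le\ell\,|\vartheta-\vartheta'|_\infty$ for all $\vartheta,\vartheta'\in\Omega$.
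\end{hyp}
Any bounded set can be rescaled into the unit cube, and $\ell$ may be arbitrarily large. Neither $\partial f/\partial x$ nor $f(\cdot,\vartheta)-f(\cdot,\vartheta')$ has to be bounded.

\subsection{Exponential consensus with a prescribed inter-event time}\label{s3b}
Fix $\lambda\in(0,\mu)$ and define
\begin{equation}\label{const}
h=\frac{\mu-\lambda}{2D+1},\qquad \gamma_i=(2d_i-1)h,\qquad \varepsilon=\frac{h\tau}{3}e^{-g\tau},\qquad w=\frac{h}{g\tau}e^{-g\tau}.
\end{equation}
Note that $h\le g/3$, $h\le\gamma_i<\mu$ and $\varepsilon<1$. For $k\ge0$ let
\begin{equation}\label{sched}
T_k=2^k\tau,\qquad J_k=\Big\lceil\frac{12pg^2T_k}{h}\Big\rceil,\qquad S_k=\sum_{l<k}J_lT_l,\qquad \delta_k=\frac{\varepsilon g}{12}e^{-2gT_k}.
\end{equation}

Partition $\Omega$ into nonempty \emph{cells} $\Omega_1,\dots,\Omega_M$ of diameter at most $w$ for $\dist$. For each cell $\Omega_c$ and each $k$, choose a set $\Omega_{c,k}\subset\Omega_c$ of at most $K_k$ points such that every point of $\Omega_c$ is within $\delta_k$ of one of them. Under Assumption~\ref{h3}, subdividing the cube gives $M\le\lceil\ell/w\rceil^p$ and $K_k=\lceil\ell/\delta_k\rceil^p$. Put $H_k=1+\log_2K_k$ and
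\begin{equation}\label{LG}
\ln\Lambda=\sup_{k\ge0}\Big[\sum_{l\le k}H_l(gT_l+\ln3)-hS_k\Big],\qquad
\ln\Gamma=\sup_{k\ge0}\big[gT_k-4pg^2(T_k^2-\tau^2)\big].
\end{equation}
Both constants are at least $1$, and the proof shows that they are finite.

Follower $i$ works with one cell at a time. The time spent on a cell is called a \emph{run}. A run is divided into \emph{epochs} $k=0,1,\dots$, and epoch $k$ lasts $J_kT_k$ unless the run ends earlier. The follower also keeps a threshold $E_i$, which between exchanges obeys
\begin{equation}\label{thr}
\dot E_i=-(\mu-\gamma_i)E_i,\qquad E_i(0)=\|r_i(0)\|+\frac{4\Gamma\Lambda^M}{\varepsilon}E_{\pi(i)}(0),\qquad E_1\equiv0 .
\end{equation}
At $t=0$ each parent sends its state and its initial threshold. Each follower starts epoch $0$ of cell $1$, with $\mathcal C_i=\Omega_{1,0}$ and all predictions equal to $r_i(0)$.

A member $\sigma\in\mathcal C_i$ is called a \emph{representative} if
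\begin{equation}\label{rep}
\|\hat r_i^\sigma\|\le E_i\quad\text{and}\quad\|\hat r_i^\vartheta-\hat r_i^\sigma\|\le\varepsilon E_i\ \text{ for more than half of the }\vartheta\in\mathcal C_i .
\end{equation}

\noindent{\bf CTC.} At a time $t\in\tau\NN$, $t>0$, a follower in epoch $k$ requests an exchange if
\begin{itemize}
\item[(a)] the time since the start of the epoch is a multiple of $T_k$, or
\item[(b)] its committee has no representative at $t^-$.
\end{itemize}
After an exchange it knows $r_i(t)$ and makes three updates, in this order.
\begin{enumerate}
\item It removes from $\mathcal C_i$ every $\vartheta$ with $\|\hat r_i^\vartheta(t^-)-r_i(t)\|>\frac\varepsilon2E_i(t^-)$.
\item If $\mathcal C_i$ is now empty, it starts epoch $0$ of the next cell, in cyclic order. Otherwise, if the epoch has reached its full length, it starts the next epoch of the same cell. Whenever an epoch $k$ of a cell $c$ starts, $\mathcal C_i$ is set to $\Omega_{c,k}$.
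\item It sets $\hat r_i^\vartheta(t)=r_i(t)$ for all $\vartheta\in\mathcal C_i$, and $E_i(t)=\max\{E_i(t^-),\|r_i(t)\|\}$.
\end{enumerate}
After these updates every member is a representative. A representative therefore exists at each $t\in\tau\NN$, and the first one in a fixed order is used in \eqref{ctrl}.

\begin{theorem}\label{th1}
Let Assumptions~\ref{h1}, \ref{h2} and \ref{h3} hold, and let $\tau>0$ and $\lambda\in(0,q/2)$ be arbitrary. There are $c_1,c_2>0$ such that, for all $\theta\in\Omega$ and $\mathbf x(0)\in\RR^{Nn}$, the protocol above has the following properties.
\begin{itemize}
\item[(i)] The solution exists for all $t\ge0$, and distinct communication instants are at least $\tau$ apart.
\item[(ii)] The estimate \eqref{goal} holds.
\item[(iii)] Every follower satisfies $\nu_i(t)\le13g\sqrt{Mpt/h}+c_2$ for all $t\ge0$, and
\begin{equation}\label{limsup}
\limsup_{t\to\infty}\frac{\nu_i(t)}{\sqrt{pt}}\le13\,g\sqrt{\frac{2D+1}{q/2-\lambda}} .
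\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{p1}.\end{proof}

\begin{remark}
The bound \eqref{limsup} does not depend on $\tau$ or $\ell$. Its order can be understood as follows. Staying silent for a time $T$ requires a model of accuracy $e^{-O(T)}$. Reaching this accuracy takes $O(pT)$ halvings of the committee, and each may cost a factor $e^{O(T)}$ in the error. Exponential decay absorbs this loss when $pT^2$ is a small multiple of $t$, which leaves about $t/T\approx\sqrt{pt}$ exchanges.
\end{remark}

\begin{remark}
Online, a follower uses only its own state and its parent's replies. The graph enters the design constants only through the depths. The saving in messages is paid for in computation: the committee may have $e^{O(\sqrt t)}$ members at time $t$. The constant $c_1$ can also be very large.
\end{remark}

\subsection{Semi-global consensus with a bounded leader}
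When the leader is bounded, a local feedback confines the followers, and Assumption~\ref{h3} is no longer needed.

\begin{theorem}\label{th2}
Let Assumptions~\ref{h1} and \ref{h2} hold with $\Omega$ compact, and let $R,\tau>0$ and $\lambda\in(0,q/2)$. There are a protocol with the same messages and a constant $c_1$, both depending on $R$, with the following property. For all $\theta\in\Omega$ and $\mathbf x(0)$ such that $\max_i\|x_i(0)\|\le R$ and $\sup_{t\ge0}\|x_1(t)\|\le R$, items (i) and (ii) of Theorem~\ref{th1} hold and $\nu_i(t)=o(t)$. If $f$ is $C^2$, the protocol can be chosen so that \eqref{limsup} also holds.
\end{theorem}
\begin{proof}See Appendix~\ref{p2}.\end{proof}

\subsection{Optimality of the number of communications}
Let $N=2$. In a \emph{deterministic protocol}, the follower's input and the times and contents of each agent's messages are causal functions of that agent's own state history and of the messages it has received. These functions may depend on $f$, $\Omega$ and $\mathbf x(0)$, but not on $\theta$. Messages may go in both directions, at any real times, with any content. Inputs may be arbitrarily large.

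We require only well-posedness. On each interval $[0,t]$ the closed loop has exactly one execution (trajectories and messages), and the follower has at most one for a given list of incoming messages. Let $\nu(t)$ be the number of instants in $(0,t]$ at which a message is sent.

\begin{theorem}\label{th3}
Let $p\ge1$, $\Omega=[0,1]^p$, $N=2$, $n=4$ and $B=(I_2\ \ 0)^\top$. There are two $C^\infty$ vector fields $f$ that satisfy Assumption~\ref{h2} with $P=I$, $\rho=4$, $q=1$, for which $\partial f/\partial x$ and $f(x,\vartheta)-f(x,\vartheta')$ are bounded, and which have the following properties.
\begin{itemize}
\item[(i)] The first satisfies Assumption~\ref{h3} with $\ell=1$. If a deterministic protocol achieves \eqref{goal} for all $\theta\in\Omega$ and $\mathbf x(0)$, with some $c_1,\lambda>0$, then for some $\theta$ and $\mathbf x(0)$,
\[
\liminf_{t\to\infty}\frac{\nu(t)}{\sqrt{pt}}\ge\frac\lambda3 .
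\]
\item[(ii)] For the second there is $L>0$ such that every such protocol has $\liminf_{t\to\infty}\nu(t)/t\ge\lambda/L$ for some $\theta$ and $\mathbf x(0)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{p3}.\end{proof}

\begin{remark}
For the first vector field and $\lambda=1/4$, Theorems~\ref{th1} and \ref{th3} place the optimal worst-case count asymptotically between $\frac1{12}\sqrt{pt}$ and $91\sqrt{pt}$, for every $p$. The second vector field satisfies all the assumptions of \cite{marchand}, including those of its Theorem~2. It allows neither a sublinear count nor communication instants that are always at least $\tau>L/\lambda$ apart. Hence Assumption~\ref{h3} cannot simply be deleted from Theorem~\ref{th1}.
\end{remark}

\section{Examples}\label{s4}
We check the assumptions analytically on two systems. The first is the benchmark of \cite{marchand}:
\[
f(z,\theta)=\begin{pmatrix}z_2+\theta\cos z_2\\-z_1+\theta\cos z_2+\theta^2\cos z_1\sin z_1\end{pmatrix},\qquad B=\begin{pmatrix}0\\-1\end{pmatrix},\qquad P=\begin{pmatrix}5&2\\2&1\end{pmatrix}.
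\]
Take $\Omega=[0,\frac12]$. In the coordinates $(z_1,2z_1+z_2)$, the matrix $P$ becomes $I$, $B$ is unchanged, and the Jacobian is
\[
\begin{pmatrix}-2+2a&1-a\\-5+6a+b&2-3a\end{pmatrix},\qquad a=\theta\sin z_2,\quad b=\theta^2\cos2z_1 .
\]
With $q=1$, \eqref{ric} reduces to $(4-5a-b)^2\le(3-4a)(\rho-5+6a)$. This holds for $\rho=20$, because $0\le4-5a-b\le\min\{\frac{27}4,\frac74(3-4a)\}$. Assumption~\ref{h3} holds with $\ell=9$. Theorem~\ref{th1} thus gives exact consensus at any rate below $1/2$, with any minimum inter-event time and a communication rate tending to zero.

The second is an oscillator of FitzHugh--Nagumo type:
\[
f(z,\theta)=\begin{pmatrix}2z_1-\theta z_1^3-2z_2\\2z_1-z_2\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad\Omega=[\tfrac1{10},1].
\]
It is not globally Lipschitz and it violates Assumption~\ref{h3}. However, \eqref{ric} holds with $P=I$, $\rho=6$, $q=2$. The leader is bounded, since $z^\top f=2z_1^2-\theta z_1^4-z_2^2$ is negative for large $|z|$. Hence Theorem~\ref{th2} applies, including \eqref{limsup}.

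\section{Conclusion}
For incrementally stabilisable agents whose Jacobian is uniformly Lipschitz in $p$ bounded parameters, exact exponential consensus is compatible with any minimum inter-event time. The worst-case number of communications needed by deterministic protocols is of order $\sqrt{pt}$, although particular systems may need fewer. The results assume a common clock and exact, undelayed data. The effect of noise, and whether the same order can be reached with little computation, remain open.

\section{Appendix}
\subsection{Proof of Theorem~\ref{th1}}\label{p1}
Let $\Phi_\vartheta(x,r)=f(x,\vartheta)-f(x-r,\vartheta)$, so that $\Phi_\vartheta(x,0)=0$. Integrating \eqref{ric} and \eqref{dist} along segments gives
\begin{align}
\langle r-r',\,\Phi_\vartheta(x,r)-\Phi_\vartheta(x,r')-G(r-r')\rangle&\le-\mu\|r-r'\|^2,\label{A1}\\
\|\Phi_\vartheta(x,r)-\Phi_{\vartheta'}(x,r)\|&\le\dist(\vartheta,\vartheta')\,\|r\|.\label{A2}
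\end{align}
If the term in $G$ is omitted, \eqref{A1} holds with $g-\mu$ in place of $-\mu$.

Fix a follower $i$ with parent $j$, and drop the index $i$ from $r_i$ and $\hat r_i^\vartheta$. With $u_1=0$,
\[
\dot r=\Phi_\theta(x_i,r)+Bu_i-Bu_j,\qquad \dot{\hat r}^\vartheta=\Phi_\vartheta(x_i,\hat r^\vartheta)+Bu_i,\qquad Bu_i=-G\hat r^\sigma .
\]
A bar denotes multiplication by $e^{\mu t}$: thus $\bar r=e^{\mu t}r$, $\bar r^\vartheta=e^{\mu t}\hat r^\vartheta$ and $\bar E_i=e^{\mu t}E_i$. The function $e^{-\gamma_it}\bar E_i$ is constant between exchanges and never decreases. Differential inequalities for norms hold almost everywhere. An exchange that closes an epoch is counted in that epoch.

\medskip\noindent\emph{Step 1: the constants are finite.}
By \eqref{sched} and $2/\ln2<2.9$, there is $C$ independent of $k$ such that
\begin{equation}\label{SH}
hS_k\ge4pg^2(T_k^2-\tau^2),\qquad H_k\le2.9\,pgT_k+C .
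\end{equation}
Since $\sum_{l\le k}T_l^2\le\frac43T_k^2$, the sum in \eqref{LG} is at most $3.9\,pg^2T_k^2+O(T_k)$. Hence $\Lambda<\infty$. Clearly $\Gamma<\infty$. Epoch $k$ starts $S_k$ after the start of its run, so
\begin{equation}\label{Gam}
e^{gT_k}\le\Gamma e^{ht}\quad\text{at every time $t$ of an epoch $k$.}
\end{equation}

\medskip\noindent\emph{Step 2: existence of solutions.}
On a sampling interval, \eqref{A1} with $r'=0$ shows that $\|\bar r^\sigma\|$ does not increase. By \eqref{rep},
\begin{equation}\label{ubound}
\|\hat r^\sigma\|\le E_i,\qquad\|Bu_i\|\le gE_i
\end{equation}
throughout the interval. Since $f(x,\theta)=f(0,\theta)+\Phi_\theta(x,x)$, \eqref{A1} then gives linear differential inequalities for the norms of all states and predictions. None of them escapes in finite time. Updates occur only on $\tau\NN$, which proves (i).

\medskip\noindent\emph{Step 3: halving exchanges.}
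Call an exchange \emph{halving} if at most half of the committee survives update~1. An epoch $k$ starts with at most $K_k$ members and ends if none is left, so it contains at most $H_k$ halving exchanges. We claim:
\begin{equation}\label{claim}
\text{at an exchange that is not halving, (b) is false and $E_i$ does not jump.}
\end{equation}
Let $t$ be such an exchange. Put $t_0=t-\tau$ and $A=\bar E_i(t_0)$, and let $\sigma$ be the representative used on $[t_0,t)$. The survivors at $t$ form a strict majority of the committee. So do the members within $\varepsilon E_i$ of $\hat r^\sigma$ at $t_0$. Choose $\vartheta$ in both sets. We have
\[
\tfrac{d}{dt}(\hat r^\vartheta-\hat r^\sigma)=\big[\Phi_\vartheta(x_i,\hat r^\vartheta)-\Phi_\vartheta(x_i,\hat r^\sigma)\big]+\big[\Phi_\vartheta(x_i,\hat r^\sigma)-\Phi_\sigma(x_i,\hat r^\sigma)\big].
\]
As $\vartheta$ and $\sigma$ lie in one cell, \eqref{A1} and \eqref{A2} give $\frac d{dt}\|\bar r^\vartheta-\bar r^\sigma\|\le g\|\bar r^\vartheta-\bar r^\sigma\|+wA$. Therefore
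\[
\|\bar r^\vartheta-\bar r^\sigma\|(t_0+s)\le A(\varepsilon+ws)e^{gs},\qquad0\le s<\tau .
\]
Writing $Bu_i=-G\hat r^\vartheta+G(\hat r^\vartheta-\hat r^\sigma)$ and using \eqref{A1}, we also get $\frac d{dt}\|\bar r^\vartheta\|\le g\|\bar r^\vartheta-\bar r^\sigma\|$. Since $\|\bar r^\vartheta(t_0)\|\le(1+\varepsilon)A$, integration and \eqref{const} yield
\[
\|\bar r^\vartheta(t^-)\|\le A\big(1+\varepsilon e^{g\tau}+\tfrac12wg\tau^2e^{g\tau}\big)=A\big(1+\tfrac56h\tau\big).
\]
On the other hand,
\[
(1-\tfrac\varepsilon2)\bar E_i(t^-)\ge A(1-\tfrac\varepsilon2)e^{h\tau}\ge A\big(1+h\tau-\tfrac\varepsilon2e^{g\tau}\big)=A\big(1+\tfrac56h\tau\big).
\]
Thus $\|\hat r^\vartheta(t^-)\|\le(1-\frac\varepsilon2)E_i(t^-)$. Because $\vartheta$ survives, $\|r(t)\|\le E_i(t^-)$, and $E_i$ does not jump. Moreover, the predictions of all survivors are within $\varepsilon E_i(t^-)$ of $\hat r^\vartheta(t^-)$, so $\vartheta$ is a representative at $t^-$. This proves \eqref{claim}.

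\medskip\noindent\emph{Step 4: growth of the threshold.}
We show by induction on the depth that follower $i$ makes at most $M$ runs and that
\begin{equation}\label{ind}
\bar E_i(t)\le\Lambda^ME_i(0)\,e^{(\gamma_i+h)t}.
\end{equation}
If $j$ is a follower, then $\gamma_j+h=\gamma_i-h$. By \eqref{ind} for $j$, \eqref{thr} and \eqref{Gam}, during an epoch $k$ of follower $i$ we have
\begin{equation}\label{par}
\bar E_j(t)\le\frac{\varepsilon}{4\Gamma}E_i(0)e^{(\gamma_i-h)t}\le\frac\varepsilon4e^{-gT_k}\bar E_i(t).
\end{equation}
If $j$ is the leader, \eqref{par} is trivial.

Consider an interval between consecutive resets in epoch $k$. By (a) its length is at most $T_k$, and $\|r\|\le E_i$ at its start. From \eqref{A1}, \eqref{ubound} and \eqref{par} we get $\frac d{dt}\|\bar r\|\le g\|\bar r\|+2g\bar E_i$. As $\bar E_i$ is nondecreasing,
\begin{equation}\label{rb}
\|\bar r(t)\|\le3e^{gT_k}\bar E_i(t)
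\end{equation}
on this interval, including the left limit at its end. In particular, a jump multiplies $E_i$ by at most $3e^{gT_k}$.

Suppose that the current cell $\Omega_c$ contains $\theta$. Pick $\vartheta\in\Omega_{c,k}$ with $\dist(\vartheta,\theta)\le\delta_k$. While $\vartheta$ is in the committee,
\[
\tfrac d{dt}(\hat r^\vartheta-r)=\big[\Phi_\vartheta(x_i,\hat r^\vartheta)-\Phi_\vartheta(x_i,r)\big]+\big[\Phi_\vartheta(x_i,r)-\Phi_\theta(x_i,r)\big]+Bu_j ,
\]
so $\frac d{dt}\|\bar r^\vartheta-\bar r\|\le g\|\bar r^\vartheta-\bar r\|+\delta_k\|\bar r\|+g\bar E_j$. The difference is zero at the start of the interval. By \eqref{par} and \eqref{rb},
\[
\|\bar r^\vartheta-\bar r\|\le\frac{e^{gT_k}}{g}\Big(3\delta_ke^{gT_k}+\frac{g\varepsilon}{4}e^{-gT_k}\Big)\bar E_i=\frac\varepsilon2\bar E_i .
\]
Hence $\vartheta$ survives every test of the epoch. The follower never leaves the cell containing $\theta$, and so it makes at most $M$ runs.

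Consider a run that has lasted a time $s$ and has reached epoch $k$, so that $s\ge S_k$. By \eqref{claim}, only halving exchanges cause jumps. By \eqref{LG}, the product of the jump factors in this run is at most
\[
\prod_{l\le k}(3e^{gT_l})^{H_l}\le\Lambda e^{hS_k}\le\Lambda e^{hs}.
\]
Multiplying over the runs that meet $[0,t]$ gives \eqref{ind}.

\medskip\noindent\emph{Step 5: convergence.}
We have $\gamma_i+2h\le(2D+1)h=\mu-\lambda$. Hence \eqref{rb}, \eqref{Gam} and \eqref{ind} give
\[
\|r_i(t)\|\le3\Gamma\Lambda^ME_i(0)\,e^{-\lambda t}.
\]
By \eqref{thr}, $E_i(0)$ is a fixed linear combination of the $\|r_l(0)\|$, and $|r_l(0)|\le\sqrt2\,|\mathbf x(0)|_{\mathcal D}$. Also $|\mathbf x|_{\mathcal D}^2\le\sum_i|x_i-x_1|^2$, where $x_i-x_1$ is the sum of the $r_l$ along a path of the tree. This proves (ii).

\medskip\noindent\emph{Step 6: number of exchanges.}
By \eqref{claim}, every exchange satisfies (a) or is halving. Take again a run that has lasted a time $s$ and has reached epoch $k$. By \eqref{SH} and $h\le g/3$, its number of exchanges is at most
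\[
\sum_{l\le k}(J_l+H_l)\le2\Big(12+\frac{2.9}{3}\Big)\frac{pg^2}{h}T_k+(k+1)(C+1)\le\frac{26pg^2}{h}T_k+C',
\]
with $C'$ independent of $k$. From $s\ge S_k$ and \eqref{SH}, $T_k\le\tau+\frac1{2g}\sqrt{hs/p}$. The run therefore contains at most $13g\sqrt{ps/h}+C''$ exchanges, for a constant $C''$. Summing over at most $M$ runs and using the Cauchy--Schwarz inequality gives the first bound of (iii). The runs before the last one contain finitely many exchanges, which gives \eqref{limsup}. \qed

\subsection{Proof of Theorem~\ref{th2}}\label{p2}
Let $Y=\max_{\|x\|\le R}|B^\top Px|$. Let $\varphi(y)$ be $y$ minus its Euclidean projection on the ball $\{|y|\le Y\}$. The map $\varphi$ is Lipschitz and monotone, and $y^\top\varphi(y)\ge|y|^2-Y|y|$. Set
\[
\kappa=4\rho g/\mu,\qquad\tilde f(x,\vartheta)=f(x,\vartheta)-\kappa B\varphi(B^\top Px).
\]
Follower $i$ applies the input $u_i-\kappa\varphi(B^\top Px_i)$, where $u_i$ is produced by the protocol of Section~\ref{s3b} for $\tilde f$. The added term vanishes along the leader's trajectory, so all agents obey \eqref{sys} with $\tilde f$.

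The field $\tilde f$ is locally Lipschitz, satisfies \eqref{A1} by monotonicity, and has the same differences $\Phi_\vartheta-\Phi_{\vartheta'}$ as $f$. The cells, the sets $\Omega_{c,k}$ and the integers $J_k$ will now depend on the follower, and \eqref{thr} uses the parent's value of $\Lambda^M$. Step~2, including \eqref{ubound}, holds for any choice of these data.

\medskip\noindent\emph{Confinement.}
Let $y=B^\top Px_i$ and $f_0=\max_{\vartheta\in\Omega}\|f(0,\vartheta)\|$. By \eqref{ubound}, $|u_i|^2=\frac\rho2\langle\hat r^\sigma,G\hat r^\sigma\rangle\le\frac{\rho g}2E_i^2$. Using \eqref{A1} for $f$, and $\kappa\ge\rho$,
\begin{align*}
\tfrac12\tfrac d{dt}\|x_i\|^2&\le-\mu\|x_i\|^2+f_0\|x_i\|-\tfrac\kappa2|y|^2+(\kappa Y+|u_i|)|y|\\
&\le-\tfrac\mu2\|x_i\|^2+\frac{f_0^2}{2\mu}+\kappa Y^2+\frac\mu8E_i^2 .
\end{align*}
Put $R_0^2=R^2+f_0^2/\mu^2+2\kappa Y^2/\mu$ and $E_i^*(t)=\sup_{[0,t]}E_i$. It follows that $\|x_i(t)\|\le R_0+\frac12E_i^*(t)$.

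Suppose that the parent satisfies $\|x_j\|\le X_j$ at all times. The threshold does not increase between exchanges and can only jump to $\|r_i\|$. Thus $E_i^*\le E_i(0)+R_0+\frac12E_i^*+X_j$, that is,
\[
E_i^*\le2\big(E_i(0)+R_0+X_j\big).
\]
Once the data of the ancestors of $i$ are fixed, $E_i(0)$ and $X_j$ have known bounds, starting from $X_1=R$. The points $x_i$, $x_j$ and $x_i-\hat r^\sigma$ then stay in a known ball $\mathcal B_i$, which does not depend on the data of $i$.

\medskip\noindent\emph{Choice of the data.}
We proceed by increasing depth. Steps~3 and~4 use \eqref{A2} only at $(x_i,\hat r^\sigma)$ and $(x_i,r_i)$. For follower $i$, the supremum in \eqref{dist} may therefore be restricted to $\mathcal B_i$. If $f$ is $C^2$, this restricted distance satisfies Assumption~\ref{h3} after rescaling $\Omega$, and Steps~1--6 apply unchanged.

If $f$ is only $C^1$, uniform continuity of $\partial f/\partial x$ on $\mathcal B_i\times\Omega$ still gives finite $M$ and $K_k$. Enlarge the $J_k$ so that $hS_k\ge\sum_{l\le k}H_l(gT_l+\ln3)$ for all $k\ge1$. Then $\Lambda<\infty$ and \eqref{Gam} remains true, so Steps~2--5 give (i) and (ii).

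It remains to count the exchanges of the last run. Those of type (a) number $o(t)$, because $T_k\to\infty$. By \eqref{LG}, for every $k_0$ the halving exchanges up to time $t$ number at most
\[
\sum_{l<k_0}H_l+\frac{ht+\ln\Lambda}{gT_{k_0}} .
\]
Since $k_0$ is arbitrary, $\nu_i(t)=o(t)$. \qed

\subsection{Proof of Theorem~\ref{th3}}\label{p3}
Write $x=(s,y,z)\in\RR\times\RR\times\RR^2$; the input acts on $s$ and $y$. Time will be cut into stages. In each stage the leader's motion depends on a new bit of $\theta$ which has no effect on the follower. Unless a message is sent, the follower must guess this bit.

\medskip\noindent\emph{Step 1: stages and words.}
Let $\eta_0\in(0,\frac18]$, to be fixed below. For $k\ge1$ put $\eta_k=\eta_08^{-k/p}$ in case (i), and $\eta_k=\eta_0$ in case (ii). In both cases $\eta_k^2\le\eta_k/8\le\eta_{k+1}\le\eta_k$. Let
\[
L_k=2\ln(1/\eta_k)>4,\qquad a_1=0,\qquad a_{k+1}=a_k+L_k .
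\]
Consider words with letters $\omega_k=(b_k,\beta_k)\in\{-1,1\}\times\{0,1\}$. Let $v^\perp$ denote the rotation of $v\in\RR^2$ by $\pi/2$. Starting from $v_1=(1,0)^\top$, $Z_1=\eta_1^2$, $y_1=0$ and $z_1=Z_1v_1$, define
\begin{gather*}
Y_k=Z_k/\eta_k,\qquad Z_k'=Z_k\,\eta_{k+1}^2/\eta_k^2,\qquad y_{k+1}=b_kY_k,\qquad z_{k+1}=\eta_k^2Z_kv_k+b_kZ_k'v_k^\perp,\\
(Z_{k+1},v_{k+1})=\begin{cases}(\eta_k^2Z_k,\ v_k)&\text{if }\beta_k=0,\\(Z_k',\ b_kv_k^\perp)&\text{if }\beta_k=1.\end{cases}
\end{gather*}
The quantities $v_k,Z_k,Z_k',Y_k,y_k,z_k$ depend only on $\omega_1,\dots,\omega_{k-1}$. Since $\eta_k^2Z_k\le Z_k'\le Z_k$, induction gives
\begin{equation}\label{sizes}
v_k^\top z_k=Z_k,\qquad0<Z_k\le\eta_k^2,\qquad|y_k|\le8\eta_k,\qquad|z_k|\le2\eta_k^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the vector field.}
Let $Q:\RR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi=Q'$ and $\tilde Q(y)=Q(y)-Q(-y)$. For a word $\omega$ of length $k$, let $\xi=s-a_k$ and $F_\omega(x)=(0,\,F^y,\,F^zv_k^\perp)$, where
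\begin{align*}
F^y&=e^{\xi}\chi(\xi-1)\big[-y_k+b_k\eta_kZ_k\,Q(e^2v_k^\top z/Z_k)\big],\\
F^z&=-e^{-\xi}\chi(\xi-1)\,z_k^\top v_k^\perp+Z_k'\,e^{L_k-\xi}\chi(\xi-L_k+2)\,\tilde Q(e^2y/Y_k).
\end{align*}
This field has three properties.
\begin{itemize}
\item[(F1)] It vanishes unless $a_k+1<s<a_{k+1}-1$.
\item[(F2)] It does not depend on $\beta_k$. On $\{v_k^\top z\le0\}$ it does not depend on $b_k$ either.
\item[(F3)] It is bounded, together with its Jacobian, by $C_0\eta_k$ for an absolute constant $C_0$. This follows from \eqref{sizes} and $Z_k'/Y_k\le\eta_k$.
\end{itemize}

Label the four letters by the digits $0,2,4,6$. Encode an infinite word $\omega$ by the point $\theta(\omega)\in[0,1]^p$ with coordinates
\[
\theta_j(\omega)=\sum_{l\ge1}\omega_{(l-1)p+j}\,8^{-l},\qquad j=1,\dots,p .
\]
Two words that differ within their first $k$ letters have codes at least $8^{-\lceil k/p\rceil}$ apart for $|\cdot|_\infty$. By mollifying indicator functions at one fifth of this scale, we obtain smooth functions $\psi_\omega:\RR^p\to[0,1]$, indexed by the words of length $k$, with the following properties. They have disjoint supports, $\psi_\omega=1$ at the codes of all extensions of $\omega$, and $\psi_\omega$ is $C_p8^{k/p}$-Lipschitz for $|\cdot|_\infty$, where $C_p$ depends only on $p$. Define
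\[
f(x,\theta)=(1,\,y,\,-z)+\sum_{\omega}\psi_\omega(\theta)F_\omega(x),
\]
where the sum is over all nonempty finite words.

By (F1) the sum is locally finite, and at most one term is nonzero at each point. Thus $f$ is $C^\infty$, and the sum and its Jacobian in $x$ are bounded by $C_0\eta_0$. Choose $\eta_0$ with $C_0\eta_0\le\frac12$ and $C_0C_p\eta_0\le1$. With $P=I$ and $\rho=4$, the left side of \eqref{ric} is at most $\mathrm{diag}(-4,-2,-2,-2)+I\le-I$. In case (i), $\partial f/\partial x$ is Lipschitz in $\theta$ with constant $\sup_kC_0\eta_kC_p8^{k/p}\le1$. So $f$ has all the properties stated.

\medskip\noindent\emph{Step 3: the initial condition and the leader's motion.}
Fix a protocol achieving \eqref{goal}. Set $\omega_k=(1,0)$ for $k<k_0$, with $k_0$ so large that $c_1Z_{k_0}\le1$. Relabel time so that the execution starts at $t=a_{k_0}$, from
\[
x_1=(a_{k_0},\,y_{k_0},\,z_{k_0}),\qquad x_2=(a_{k_0},\,y_{k_0},\,z_{k_0}-Z_{k_0}v_{k_0}).
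\]
From now on $\theta$ is the code of an infinite word with this prefix. Since $|\mathbf x|_{\mathcal D}=|x_1-x_2|/\sqrt2$, \eqref{goal} gives
\begin{equation}\label{close}
|x_1(t)-x_2(t)|\le e^{-\lambda(t-a_{k_0})}\le1 .
\end{equation}
The leader has $s=t$, so the follower has $|s-t|\le1$. By (F1), during the stage $[a_k,a_{k+1}]$ both agents have the drift $(1,y,-z)+F_{\omega_1\dots\omega_k}$. This has two consequences. First, by well-posedness, the execution up to $a_{k+1}$ depends only on $\omega_1,\dots,\omega_{k-1}$ and $b_k$. Second, whatever the input, both agents satisfy during this stage
\begin{equation}\label{unc}
\tfrac d{dt}\,v_k^\top z=-v_k^\top z .
\end{equation}

We check by induction that $x_1(a_k)=(a_k,y_k,z_k)$ for $k\ge k_0$. If this holds for $k$, the leader has $v_k^\top z=Z_ke^{-\xi}$, so the factor $Q$ in $F^y$ equals $1$ for $\xi\in[1,2]$. Integrating the equation for $e^{-\xi}y$ gives
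\[
y=b_k\eta_kZ_ke^\xi=b_kY_ke^{\xi-L_k},\qquad2\le\xi\le L_k .
\]
The factor $\tilde Q$ in $F^z$ therefore equals $b_k$ for $\xi\in[L_k-2,L_k-1]$. Integrating the equation for $e^\xi z^\top v_k^\perp$ gives $z^\top v_k^\perp=b_kZ_k'$ at $\xi=L_k$. Hence $x_1(a_{k+1})=(a_{k+1},y_{k+1},z_{k+1})$.

\medskip\noindent\emph{Step 4: choice of the parameter.}
Let $\zeta(t)$ be the $z$-component of the follower. We choose the letters one at a time so that
\begin{equation}\label{inv}
v_k^\top\zeta(a_k)\le0\qquad\text{for all }k\ge k_0 .
\end{equation}
This holds for $k_0$. Assume it for $k$. By \eqref{unc}, $v_k^\top\zeta\le0$ throughout stage $k$, for both values of $b_k$.

If one value of $b_k$ leads to a message in $(a_k,a_{k+1}]$, choose that value and $\beta_k=0$. Then $v_{k+1}=v_k$, and \eqref{inv} holds for $k+1$.

Otherwise, the follower receives the same messages up to $a_{k+1}$ for both values of $b_k$. By (F2) and well-posedness, it has the same trajectory for both. Choose $b_k$ with $b_k\,\zeta(a_{k+1})^\top v_k^\perp\le0$, and $\beta_k=1$. Again \eqref{inv} holds for $k+1$.

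Let $\theta$ be the code of the resulting infinite word.

\medskip\noindent\emph{Step 5: counting.}
By \eqref{sizes}, \eqref{inv} and \eqref{close},
\[
Z_k\le|x_1(a_k)-x_2(a_k)|\le e^{-\lambda(a_k-a_{k_0})}.
\]
Let $n_k$ be the number of indices $l\in[k_0,k)$ with $\beta_l=0$. Each of these stages contains a message. The quantity $\ln(Z_l/Z_{l+1})$ equals $L_l$ if $\beta_l=0$, and $L_{l+1}-L_l$ if $\beta_l=1$. As $(L_l)$ is nondecreasing, $\ln(Z_{k_0}/Z_k)\le(n_k+1)L_k$. Therefore
\[
\nu(a_k-a_{k_0})\ge n_k\ge\frac{\lambda(a_k-a_{k_0})+\ln Z_{k_0}}{L_k}-1 .
\]
The function $\nu$ is nondecreasing and $a_{k+1}/a_k\to1$, so it suffices to take limits along these times. In case (i), $L_k\sim2k\ln8/p$ and $a_k\sim k^2\ln8/p$, which gives
\[
\liminf_{t\to\infty}\frac{\nu(t)}{\sqrt{pt}}\ge\frac{\lambda}{2\sqrt{\ln8}}>\frac\lambda3 .
\]
In case (ii), $L_k$ is a constant $L$, and $\liminf_{t\to\infty}\nu(t)/t\ge\lambda/L$. \qed

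\end{document}
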